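\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hatX}{\widehat{\mathcal{X}}}
\newcommand{\frk}{\operatorname{frk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Kxz}{K_{\!X\!Z}}
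\newcommand{\eps}{\varepsilon}

\title{Balanced Ideal PCA:\\ Fitting Algebraic Sets to Arbitrary Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that data can be fitted by an algebraic set in polynomial time, with a nearly optimal Euclidean error and with no assumption on the data or the noise. Fix a dimension $r$ and an accuracy $\eps$. Given $N$ points in $\R^n$ and a degree $D$, our algorithm uses a number of real operations polynomial in $N$, $n$ and $D$. It returns an algebraic set of dimension at most $r$ and degree $(D\log N)^{O(r)}$ whose sum of squared distances to the data is at most $1+\eps$ times that of the best such set of degree $D$. The same output satisfies a corresponding bound for every monotone loss, including the maximal distance and the number of outliers. For hypersurfaces in a fixed ambient dimension, degree $O(D\log N)$ suffices. The method is a reweighted form of Ideal PCA. After the rows of the cross-kernel matrix have been balanced, a random kernel decision function tends to vanish between the data and any given hypersurface of low degree.
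\end{abstract}

\section{Introduction}

Pearson~\cite{Pearson} introduced principal component analysis as the solution of a geometric problem: find the line or plane closest to a given set of points. A long line of work seeks the same for curved sets described by polynomial equations. It includes implicit curve and surface fitting~\cite{Taubin}, approximate vanishing ideals~\cite{HKPP,VCA}, and the Ideal PCA (IPCA) of Kir\'aly, Kreuzer and Theran~\cite{KKT}; see also~\cite{BKSW}. IPCA reads equations for the data manifold off the singular vectors of a cross-kernel matrix $\Kxz=(k(x_i,z_j))_{ij}$ between the data $x_1,\dots,x_N\in\R^n$ and auxiliary points $z_j$.

These methods take time polynomial in the dimension of the feature space, and they find valid equations if the data lie exactly on an algebraic set. For all other data, two difficulties arise.

{\bf (A)} The methods control the values $f(x_i)$, possibly normalized by gradients. They do not control the distances from the $x_i$ to the zero set of $f$. Minimizing these distances is a non-convex problem, and general solvers need time exponential in the number of coefficients of $f$.

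{\bf (B)} A manifold of low dimension in $\R^n$ is usually described by an overdetermined system of equations, which has no solution after a perturbation. Moreover, the feature space is exponentially large when both $n$ and the degree grow.

We overcome both difficulties by letting the output have a larger degree than the sets it competes with. The data are arbitrary throughout.

{\bf (1)} In any fixed dimension $n$, we compute in polynomial time a hypersurface $\hatX$ of degree $O(nD\eps^{-2}\log N)$ such that, for \emph{every} hypersurface $\calX$ of degree at most $D$ and \emph{every} $t\ge0$,
$$
\#\{i:\dist(x_i,\hatX)>t\}\;\le\;(1+\eps)\,\#\{i:\dist(x_i,\calX)>t\}.
$$
Hence one output is within a factor $1+\eps$ of the optimum for all monotone losses at once (Theorem~\ref{Thm:hyper}). This addresses~(A).

{\bf (2)} For algebraic sets of dimension $r$ in an arbitrary $\R^n$ we obtain the same inequality, with $(1+\eps)t$ in place of $t$ on the left. The output has dimension at most $r$ and degree $(rD\log N/\eps)^{O(r)}$. For fixed $r$ and $\eps$, the time is polynomial in $N$, $n$ and $D$ (Theorem~\ref{Thm:main}). This addresses~(B). The guarantee carries over to unseen points from any distribution (Corollary~\ref{Cor:learn}).

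The degree bounds do not depend on the size of the noise. In contrast, approximating a curved manifold by flats takes more and more pieces as the noise decreases. We know of no earlier algorithm, even for plane curves, that achieves a bounded approximation ratio in time polynomial in $N$ and $D$ with an output of degree polynomial in $D$ and $\log N$.

{\bf Why small values are not enough.}
Suppose the data lie close to the line $a=0$ in the $(a,b)$-plane. The polynomial $a^2+10^{-9}$ is tiny on the data, but it has no real zero. The polynomial $(a-\frac12)^{30}$ is also tiny on the data, but its zeros are at distance $\frac12$. We therefore use a different witness for a nearby zero, namely a change of sign.

{\bf Balancing produces sign changes.}
Take a polynomial kernel of degree $d\gg nD$. A hypersurface $\calX$ of degree $D$ spans at most a fraction $nD/d$ of the dimensions of the feature space. Now change coordinates in the feature space so that the directions of the data are evenly spread. Then a typical data point $x_i$ is almost orthogonal to the feature span of $\calX$, however close it is to $\calX$ in $\R^n$. So a Gaussian random polynomial $g$ takes almost independent values at $x_i$ and at the nearest point $x_i^*\in\calX$. With probability about $\frac12$ the signs differ, and then $g$ has a zero closer to $x_i$ than $x_i^*$ is. The distribution of $g$ does not depend on $\calX$.

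{\bf From hypersurfaces to data manifolds.}
In high dimension we project the data randomly to $\R^{r+2}$ and fit an $r$-dimensional set there. A second balanced eigenvalue problem yields a rational map that lifts this set back to $\R^n$. This loses a large factor in the distances. We recover the factor by translating the lifted set, using the fact that the residuals fall into few clusters.

{\bf Earlier work.}
Lerario et al.~\cite{LRST} bound the number of samples needed to test whether a distribution lies near a variety, and reduce the test to a semialgebraic decision problem; see~\cite{Tamai} for complete intersections. Gonz\'alez-Sanz et al.~\cite{GMSS} estimate algebraic sets under a Gaussian noise model. For graphs of univariate polynomials, Sudan's list decoder~\cite{Sudan} handles outliers when the other points are exact. Arora and Khot~\cite{AK} showed that with noise the list of good fits can be superpolynomially long, and the efficient algorithms of~\cite{GZ,KKP} make assumptions on the sample points or the outliers. For unions of flats, approximation with additional flats is known~\cite{FFSS}, and our outer loop is the peeling scheme used there.

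The balancing is Tyler's estimator~\cite{Tyler}, also known as Forster's transform~\cite{Forster}. Hardt and Moitra~\cite{HM} related it to the recovery of linear subspaces, and we use the algorithms of~\cite{DTK,DR} to compute it. The idea of raising the degree to absorb outliers is Sudan's. We also use random hyperplane rounding~\cite{GW}, Kronecker's parametrization of an algebraic set (see~\cite{Rouillier}), and the sampling of cluster centres from~\cite{IKI}. The main new ingredients are Theorem~\ref{Thm:sign} and Proposition~\ref{Prop:regress}.

\section{Some geometry of balanced cross-kernels}

This section makes the sign change argument precise. As in~\cite{KKT}, time means the number of operations on real numbers. We allow random sampling, including Gaussian variables, and we assume that the real roots of a univariate polynomial, and hence symmetric eigendecompositions, are available at polynomial cost. All constants in $O(\cdot)$ are absolute. Proofs are in the appendix.

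\subsection{Feature ranks of algebraic sets}

Let $\calP_d$ be the space of real polynomials of degree at most $d$ on $\R^n$, and let $m=\binom{n+d}{n}$ be its dimension. Let $\Phi:\R^n\to\R^m$ be a feature map of the inhomogeneous polynomial kernel $k_{\le d}$. We only use that the coordinates of $\Phi$ form a basis of $\calP_d$.

\begin{Def}
(a) An \emph{algebraic set} is the common zero set $\calX\subseteq\C^n$ of some real polynomials. Its \emph{degree} is the sum of the degrees of its irreducible components. The class of algebraic sets of dimension at most $r$ and degree at most $D$ is denoted by $\calA(r,D)$. A \emph{hypersurface of degree at most $D$} is the zero set $\calV(f)$ of a nonzero $f\in\calP_D$.\\
(b) For $x\in\R^n$, we write $\dist(x,\calX)$ for the Euclidean distance from $x$ to the set $\calX\cap\R^n$ of \emph{real} points.\\
(c) For $S\subseteq\R^n$, let $\Id(S)_{\le d}$ consist of the polynomials in $\calP_d$ that vanish on $S$. The \emph{feature rank} $\frk_d(S)=m-\dim\Id(S)_{\le d}$ is the dimension of the span of $\Phi(S)$.
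\end{Def}

Algebraic sets may be reducible or singular. We need two standard estimates for Hilbert functions.

\begin{Lem}\label{Lem:rank}
Let $d\ge1$ and $0\le D\le d$.\\
(a) If $S\subseteq\R^n$ lies on a hypersurface of degree at most $D$, then $\frk_d(S)\le(nD/d)\,m$.\\
(b) Every $S\subseteq\R^n$ satisfies $\frk_{d-D}(S)\ge(1-nD/d)\frk_d(S)$.
\end{Lem}

\subsection{Balanced weights and sign changes}

The following result is the case of equal marginals of the deterministic frame scaling algorithm of Dadush and Ramachandran~\cite{DR}. A randomized algorithm was first given by Diakonikolas, Tzamos and Kane~\cite{DTK}.

\begin{Thm}[\cite{DTK,DR}]\label{Thm:balance}
Given $a_1,\dots,a_N\in\R^m$, one can find one of the following in time $(Nm)^{O(1)}$.\\
(a) Weights $w_i>0$ such that $G=\sum_iw_ia_ia_i^\top$ is invertible and all leverage scores $\ell_i=w_ia_i^\top G^{-1}a_i$ lie in $[\frac m{2N},\frac{2m}N]$.\\
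(b) An index set $T$ such that the $a_i$ with $i\in T$ span a space of dimension less than $m|T|/N$.
\end{Thm}

In case~(a) we call the weights \emph{balanced}. Our first theorem turns this linear statement about feature space into a metric statement about data space.

\begin{Thm}\label{Thm:sign}
Given $X=(x_1,\dots,x_N)$ in $\R^n$ and $d\ge1$, one can compute in time $(Nm)^{O(1)}$ a possibly empty subset $X_0$ of the data with $\Id(X_0)_{\le d}\ne0$, and a non-degenerate centred Gaussian distribution on $\Id(X_0)_{\le d}$, with the following property.

Let $\calH$ be any hypersurface of degree at most $D$, and let $x_i^*$, for $i$ in some index set $J$, be any real points of $\calH$. Then for all but $4nDN/d$ indices $i\in J$, a polynomial $g$ drawn from the distribution has a zero on the segment $[x_i,x_i^*]$ with probability at least $\frac14$.
\end{Thm}

We call such a random $g$ a \emph{balanced polynomial} of degree $d$ for $X$.

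\begin{Cor}\label{Cor:pointwise}
Let $0<\eps\le1$, and let $g$ be a product of $\lceil4\ln(2/\eps)\rceil$ independent balanced polynomials of degree $\lceil8nD/\eps\rceil$. For every hypersurface $\calH$ of degree at most $D$, the expected number of indices with $\dist(x_i,\calV(g))>\dist(x_i,\calH)$ is at most $\eps N$.
\end{Cor}

\begin{Rem}
Let $z_1,\dots,z_m$ feature-span $\R^n$ in the sense of~\cite{KKT}, so that the rows of $\Kxz$ can serve as the vectors $\Phi(x_i)$. Suppose they have balanced weights, as $N\ge m$ generic points do, and let $\diag(\sqrt{w_i})\Kxz=USV^\top$ be a thin singular value decomposition. Then a balanced polynomial is $g=\sum_jc_jk_{\le d}(z_j,\cdot)$, where $c=VS^{-1}\xi$ and $\xi$ is a standard Gaussian vector. So the method differs from IPCA in two places. The rows are reweighted, and a random combination of the right singular vectors replaces the threshold on the singular values.
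\end{Rem}

\section{Algebraic sets and their random projections}

We now prepare the passage to high ambient dimension. We write $u\cdot v=\sum_ju_jv_j$, also for complex vectors, and $\|v\|$ for the Hermitian norm. Three classical facts are used. The first follows from B\'ezout's inequality~\cite{Heintz}, and the other two can be found in~\cite{Chirka}.

{\bf (F1)} Degrees are multiplicative under Cartesian products and submultiplicative under intersections. If $\calX\in\calA(r,D)$ and $p_1,\dots,p_n,q$ are real polynomials of degree at most $d$, where $d\ge1$, then the Zariski closure of the image of $\calX\setminus\calV(q)$ under $p/q$ lies in $\calA(r,Dd^r)$.

{\bf (F2)} Let $\calX$ have pure dimension $r$ and degree $D$. For almost every $\Gamma\in\R^{r\times n}$, the map $\Gamma:\calX\to\C^r$ is a branched covering with $D$ sheets. We list the fibre over $y$, with multiplicities, as $v_1(y),\dots,v_D(y)$. A polynomial of degree $j$ in the coordinates of these points that is invariant under permuting the points is a polynomial of degree at most $j$ in $y$. For real $y$, the list is invariant under conjugation.

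{\bf (F3)} (Lelong) Let $\mathcal W\subseteq\C^n$ be an irreducible variety of dimension $j$ and degree $D$. The $2j$-dimensional volume of its intersection with a ball of radius $R$ is at most $D\pi^jR^{2j}/j!$. It is at least $\pi^jR^{2j}/j!$ if the centre lies on $\mathcal W$.

None of the bounds below depends on $n$. The first says that a point close to $\calX$ is also close to $\calX$ inside its own fibre.

\begin{Prop}\label{Prop:slice}
Let $\calX$ have pure dimension $r<n$ and degree $D$, and let $x\in\R^n$ satisfy $\dist(x,\calX)\le t$. If $\Gamma\in\R^{r\times n}$ has independent standard Gaussian entries, then with probability at least $\frac12$,
$$\min_s\|x-v_s(\Gamma x)\|\le C_1t,\qquad\text{where } C_1=864(r+1)D^3 .$$
\end{Prop}

The next proposition is the lifting step. The function $\lambda$ in it should be thought of as an unknown weight that is large at inliers and small at outliers. The algorithm is not given $\lambda$, but it achieves an error proportional to $1/|\lambda|$ at most points.

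\begin{Prop}\label{Prop:regress}
Let $b_i\in\R^l$ and $x_i\in\R^n$ be given for $i\in J$, where $|J|\le N$. Let $d\ge1$ and $m=\binom{l+d}{l}$. In time $(Nnm)^{O(1)}$ one can compute at most $m(1+m\ln N)$ real rational maps $\varphi=(p_1,\dots,p_n)/q$ on $\R^l$, with all $p_j$ and $q$ of degree at most $d$, such that the following holds. Let $e_i$ be the least value of $\|x_i-\varphi(b_i)\|$ over the maps with $q(b_i)\neq0$.

Let $0<\eta\le1$. Let $\lambda$ and $\mu=(\mu_1,\dots,\mu_n)$ be any rational functions with complex numerators and a common real denominator $f$, all of degree at most $\eta d/l$, where $f(b_i)\ne0$ for all $i\in J$. If
$$\sum_{i\in J}\|\lambda(b_i)x_i-\mu(b_i)\|^2\le N\kappa^2$$
for some $\kappa\ge0$, then $|\lambda(b_i)|\,e_i\le6\kappa/\eta$ for all but $6\eta N$ indices $i\in J$.
\end{Prop}

Finally, we record a well-known consequence of (F3).

\begin{Lem}\label{Lem:cover}
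Let $\calX\in\calA(r,D)$, and let $S\subseteq\calX$ consist of points of norm at most $R$. Then $S$ is covered by at most $D(1+2R/\rho)^{2r}$ closed balls of radius $\rho$ centred in $S$.
\end{Lem}

\section{Balanced features and manifold learning}

We can now state the main results. In both, $x_1,\dots,x_N\in\R^n$ are arbitrary, $N\ge2$, $D\ge1$ and $0<\eps,\delta\le\frac12$.

\begin{Thm}\label{Thm:hyper}
In time $N^{O(1)}(nD/\eps)^{O(n)}\log(1/\delta)$ one can compute, with probability at least $1-\delta$, a hypersurface $\hatX$ of degree $O(nD\eps^{-2}\log N)$ and real points $\hat x_1,\dots,\hat x_N\in\hatX$ such that
$$\#\{i:\|x_i-\hat x_i\|>t\}\;\le\;(1+\eps)\,\#\{i:\dist(x_i,\calX)>t\}$$
for all hypersurfaces $\calX$ of degree at most $D$ and all $t\ge0$.
\end{Thm}

\begin{Thm}\label{Thm:main}
Let $1\le r<n$ and $\Lambda=rD\log_2(2N)/\eps$. In time $(Nn)^{O(1)}\Lambda^{O(r/\eps)}\log(1/\delta)$ one can compute, with probability at least $1-\delta$, a set $\hatX\in\calA(r,\Lambda^{O(r)})$ and real points $\hat x_1,\dots,\hat x_N\in\hatX$ such that
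$$\#\{i:\|x_i-\hat x_i\|>(1+\eps)t\}\;\le\;(1+\eps)\,\#\{i:\dist(x_i,\calX)>t\}$$
for all $\calX\in\calA(r,D)$ and all $t\ge0$. The set $\hatX$ is given by $n\Lambda^{O(r)}$ coefficients, as a union of closures of rational images of algebraic sets in $\C^{r+2}$.
\end{Thm}

\begin{Rem}\label{Rem:main}
(a) Put $\gamma=1$ in Theorem~\ref{Thm:hyper} and $\gamma=1+\eps$ in Theorem~\ref{Thm:main}. Integrating over level sets gives, for all non-decreasing $\psi\ge0$ at once,
$$\sum_i\psi\big(\|x_i-\hat x_i\|/\gamma\big)\;\le\;(1+\eps)\,\inf_{\calX}\sum_i\psi\big(\dist(x_i,\calX)\big).$$
For $\psi(t)=t^2$ this is the nonlinear form of Pearson's problem. The maximal error is at most $\gamma$ times the optimum.\\
(b) The algorithms are given neither the noise level nor the fraction of outliers. The case $t=0$ is included, so exact data are fitted exactly.\\
(c) An exponent of order $r$ is to be expected in the size of the output, since a hypersurface of degree $D$ in $\R^{r+1}$ already has $\binom{D+r+1}{r+1}$ coefficients.\\
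(d) If $(1+\eps)t$ is replaced by $(\sqrt2+\eps)t$ in Theorem~\ref{Thm:main}, the factor $\Lambda^{O(r/\eps)}$ in the time becomes $\Lambda^{O(r)}$.
\end{Rem}

\subsection*{The balanced IPCA algorithms}

It suffices to fit a small share of the data at a time. A \emph{partial fit} is an algebraic set together with real points $\hat x_i$ on it for some of the indices. Its errors are $\|x_i-\hat x_i\|$ at these indices and $\infty$ at the others.

\begin{Def}
A \emph{weak fitter} for a class $\calC$ of algebraic sets, with parameters $(\eps,\alpha,\beta,\gamma)$, is a randomized algorithm that maps any $N'\le N$ points to a list of partial fits and has the following property. Whenever $t>0$ and at least $\eps N'$ of the points lie within distance $t$ of some $\calX\in\calC$, the list contains, with probability at least $\alpha$, a partial fit with error at most $\gamma t$ at $\beta N'$ or more points.
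\end{Def}

\begin{Prop}\label{Prop:peel}
Let $\calC$ contain a set with a real point. With $O(N\alpha^{-1}\log(N/\delta))$ calls to a weak fitter one obtains, with probability at least $1-\delta$, a union $\hatX$ of at most $1+\beta^{-1}\ln N$ of the returned sets and real points $\hat x_1,\dots,\hat x_N\in\hatX$ such that
$$(1-\eps)\,\#\{i:\|x_i-\hat x_i\|>\gamma t\}\;\le\;\#\{i:\dist(x_i,\calX)>t\}\qquad\text{for all }\calX\in\calC,\ t\ge0 .$$
\end{Prop}

Our two weak fitters are Algorithms~\ref{Alg:hyper} and~\ref{Alg:lift}.

\begin{algorithm}[ht]
\caption{\texttt{balanced-IPCA}. \textit{Input:} data $X$, degree $D$, accuracy $\eps$. \textit{Output:} a partial fit.}\label{Alg:hyper}
\begin{algorithmic}[1]
\STATE Draw a balanced polynomial $g$ of degree $d=\lceil8nD/\eps\rceil$ for $X$.
\STATE Output $\calV(g)$ and, if it has real points, a real point $\hat x_i$ of it nearest to each $x_i$.
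\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{lifted-IPCA}. \textit{Input:} data $X$, dimension $r$, degree $D$, accuracy $\eps$. \textit{Output:} a list of partial fits.}\label{Alg:lift}
\begin{algorithmic}[1]
\STATE Set $d=\lceil2^{21}(r+2)D^4/\eps\rceil$ and $M=\lceil1/\eps\rceil$. Draw $\Gamma\in\R^{r\times n}$ and $u_1,u_2\in\R^n$ with independent standard Gaussian entries. Let $y_i=\Gamma x_i$.
\STATE For $a=1,2$, independently draw a balanced polynomial $g_a$ of degree $d$ for the points $(y_i,u_a\cdot x_i)\in\R^{r+1}$. Let $\calB=\{(y,\sigma_1,\sigma_2)\in\C^{r+2}:g_1(y,\sigma_1)=g_2(y,\sigma_2)=0\}$.
\STATE Let $\sigma_{ia}$ be a real root of $g_a(y_i,\cdot)$ nearest to $u_a\cdot x_i$, and discard $i$ if there is none. Set $b_i=(y_i,\sigma_{i1},\sigma_{i2})\in\calB$ and $\rho_i=\max_a|\sigma_{ia}-u_a\cdot x_i|$.
\STATE For each remaining index $j$, apply Proposition~\ref{Prop:regress} to the pairs $(b_i,x_i)$ with $\rho_i\le\rho_j$.
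\STATE For each map $\varphi$ found, draw $M$ data indices uniformly and independently. Let $c$ be the mean of $x_i-\varphi(b_i)$ over them, or $0$ if a term is undefined. Output the Zariski closure of $\varphi(\calB)+c$, with $\hat x_i=\varphi(b_i)+c$ wherever this is defined.
\end{algorithmic}
\end{algorithm}

\begin{Prop}\label{Prop:weak}
(a) Algorithm~\ref{Alg:hyper} is a weak fitter for hypersurfaces of degree at most $D$, with $\alpha=\frac18$, $\beta=\frac\eps{16}$ and $\gamma=1$.\\
(b) Algorithm~\ref{Alg:lift} is a weak fitter for $\calA(r,D)$, with $\alpha=\Lambda^{-O(r/\eps)}$, $\beta=\Lambda^{-O(r)}$ and $\gamma=(1+\eps)^2$. Almost surely, every set it returns lies in $\calA(r,d^{r+2})$.
\end{Prop}

\section{Certifying unseen points}

One aim of~\cite{KKT} is to decide whether a new point lies on the data manifold. The set from Theorem~\ref{Thm:main} can be used for this under any data distribution.

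\begin{Cor}\label{Cor:learn}
There is an absolute constant $C$ such that the following holds. Let $P$ be any probability distribution on $\R^n$, and let $\calX\in\calA(r,D)$. Apply Theorem~\ref{Thm:main} to $N\ge\big(n(rD/\eps)^r\big)^C\log_2(1/\delta)$ independent samples from $P$. With probability at least $1-3\delta$, for all $t\ge0$,
$$P\{x:\dist(x,\hatX)>(1+\eps)t\}\;\le\;P\{x:\dist(x,\calX)>t\}+3\eps .$$
\end{Cor}

We close with the limits of these results. The output has degree larger than $D$. In dimension $r=0$, where the problem is clustering with $D$ centres, it is NP-hard to approximate the maximal distance arbitrarily well without such an increase~\cite{FG}. We do not know whether the nearly linear degree of Theorem~\ref{Thm:hyper} can be achieved in higher codimension. We have not analysed bit complexity, optimized the constants in Algorithm~\ref{Alg:lift}, or run experiments.

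\newpage
\section*{Appendix}

We repeatedly use the following elementary fact.
\begin{equation}\label{eq:rev}
\text{If }0\le W\le1\text{ and }\E W\ge2\theta,\text{ then }\Pr[W\ge\theta]\ge\theta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lem:rank}]
We have
\begin{equation}\label{eq:binom}
\binom{n+d-D}{n}\Big/\binom{n+d}{n}=\prod_{j=1}^n\Big(1-\frac D{d+j}\Big)\ge1-\frac{nD}d .
\end{equation}
If $S\subseteq\calV(f)$, then $f\calP_{d-D}\subseteq\Id(S)_{\le d}$, which gives~(a).

For~(b), let $h(j)=\frk_j(S)$ and fix a degree-compatible term order. Then $h(j)$ counts the monomials of degree at most $j$ that are not leading monomials of polynomials vanishing on $S$. Homogenize them to degree $j$ with one more variable, and let $O_j\subset\mathbb N^{n+1}$ be the set of their exponents. Lowering a positive entry of an element of $O_j$ by one gives an element of $O_{j-1}$. Therefore
$$j\,h(j)=\sum_{a\in O_j}\sum_{l=0}^na_l\;\le\sum_{a\in O_{j-1}}\sum_{l=0}^n(a_l+1)=(j+n)\,h(j-1).$$
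So $h(j)/\binom{n+j}{n}$ is non-increasing, and \eqref{eq:binom} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sign}]
We maintain a subset $X_0$ of the data whose feature span $E$ is a proper subspace of $\R^m$. Let $m'=m-\dim E$, and let $N'$ be the number of indices with $\Phi(x_i)\notin E$. The invariant is $N'/m'\le N/m$, and we start with $X_0=\emptyset$.

If $N'>0$, apply Theorem~\ref{Thm:balance} to the $N'$ nonzero images of the $\Phi(x_i)$ in $\R^m/E\cong\R^{m'}$. If it returns a set $T$, add these points to $X_0$ and repeat. The new value of $m'$ exceeds $m'(1-|T|/N')\ge0$, and the new value of $N'$ is at most $N'(1-|T|/N')$. So $E$ stays proper and the invariant is preserved. As $N'$ decreases, we end with $N'=0$ or with balanced weights.

Let $A:\R^m\to\R^{m'}$ be the quotient map, followed in the second case by $G^{-1/2}$. Put $a_i=A\Phi(x_i)$, and $\bar a_i=a_i/\|a_i\|$ if $a_i\ne0$. In the second case $\sum_{a_i\ne0}\ell_i\bar a_i\bar a_i^\top=I$ and $\ell_i\ge m'/(2N')$. So in both cases
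\begin{equation}\label{eq:iso}
\sum_{a_i\ne0}\bar a_i\bar a_i^\top\preceq\frac{2N}m\,I .
\end{equation}
Let $g(x)=\xi\cdot A\Phi(x)$, where $\xi\in\R^{m'}$ is standard Gaussian. Since $A$ is surjective with kernel $E$, this is a non-degenerate Gaussian element of $\Id(X_0)_{\le d}$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $a_i^*=A\Phi(x_i^*)$. Its rank is at most $nDm/d$. This follows from Lemma~\ref{Lem:rank}(a), and it is trivial if $D>d$. By \eqref{eq:iso}, we have $\sum_i\|\Pi\bar a_i\|^2\le2nDN/d$. So at most $4nDN/d$ indices have $a_i\neq0$ and $\|\Pi\bar a_i\|^2>\frac12$.

Consider any other $i\in J$. If $a_i=0$ or $a_i^*=0$, then $g$ vanishes at an endpoint of the segment. Otherwise the angle between $a_i$ and $a_i^*$ is at least $\pi/4$. The probability that $g(x_i)$ and $g(x_i^*)$ have opposite signs equals this angle divided by $\pi$. The intermediate value theorem finishes the proof.
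\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:pointwise}]
We may assume that $\calH$ has real points. Apply Theorem~\ref{Thm:sign} with $x_i^*$ nearest to $x_i$. At most $\eps N/2$ indices are exceptional. For any other index, all factors miss the segment with probability at most $(3/4)^{4\ln(2/\eps)}\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:slice}]
Translate so that $x=0$, and let $x^*\in\calX$ be real with $\|x^*\|\le t$. Append an independent Gaussian row $u$ to $\Gamma$ to obtain $\tilde\Gamma$. By (F2), the image $\calH=\tilde\Gamma\calX$ is the zero set of the polynomial
$$F(y,\sigma)=\prod_s\big(\sigma-u\cdot v_s(y)\big)$$
of degree $D$. It contains the real point $z=\tilde\Gamma x^*$.

For $0\ne\omega\in\R^{r+1}$, let $\Delta(\omega)$ be the least norm of a point of $\calH\cap\C\omega$. For the last coordinate vector it equals $\min_s|u\cdot v_s(0)|$. The law of $\tilde\Gamma$ is invariant under rotations of $\R^{r+1}$, so the law of $\Delta(\omega)$ does not depend on $\omega$. We may therefore estimate it for an independent standard Gaussian $\omega$.

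If $F(0)=0$, then $\Delta(\omega)=0$. Otherwise write $F/F(0)=1+F_1+\dots+F_D$, with $F_j$ homogeneous of degree $j$. Since $F(z)=0$, some $j$ has $|F_j(z)|\ge2^{-j}$. Write $\omega=\omega'+\xi z/\|z\|$ with $\omega'\perp z$, and condition on $\omega'$. Then $F_j(\omega)$ is a polynomial of degree $j$ in the standard Gaussian $\xi$, with leading coefficient $F_j(z)/\|z\|^j$. With probability at least $\frac56$, the number $\xi$ has distance at least $1/(6D)$ from all $j$ roots. In that case $|F_j(\omega)|\ge(12D\|z\|)^{-j}$.

On the other hand, $F_j(\omega)$ is the coefficient of $\sigma^j$ in $F(\sigma\omega)/F(0)=\prod_l(1-\sigma/\sigma_l)$, a product of at most $D$ factors. Hence $|F_j(\omega)|\le(D/\min_l|\sigma_l|)^j$. Together these bounds give $\Delta(\omega)\le12D^2\|z\|\|\omega\|$. Since $\E\|z\|\|\omega\|\le(r+1)t$, Markov's inequality shows that
$$\min_s|u\cdot v_s(0)|\le72(r+1)D^2t\qquad\text{with probability at least }\tfrac23 .$$

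Finally, $u$ is independent of the points $v_s(0)$. The real or the imaginary part of a vector $v\in\C^n$ has norm at least $\|v\|/\sqrt2$, so $\Pr[\,|u\cdot v|<\|v\|/(12D)\,]\le1/(6D)$. Thus, with probability at least $\frac56$, we have $\|v_s(0)\|\le12D|u\cdot v_s(0)|$ for all $s$. Both events hold with probability at least $\frac12$, and the resulting inequality involves only $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:regress}]
{\it Blocks.} Apply Theorem~\ref{Thm:balance} to the feature vectors of the $b_i$ inside their span. If it returns a set $T$, pass to $T$ and repeat. The ratio of the number of indices to the feature rank increases at each step. So we reach a \emph{block} $S\subseteq J$ with $|S|\ge|J|/m$ that has balanced weights $w_i$ in its own span. Remove $S$ and continue. This partitions $J$ into at most $1+m\ln N$ blocks.

{\it The maps.} Fix a block $S$. Let $U$ be the space of functions $i\mapsto q(b_i)$ on $S$ with $q\in\calP_d$, and give it the inner product $\sum_iw_iq(i)q'(i)$. Put $\nu=\dim U/|S|$. The leverage scores $\ell_i$ lie in $[\nu/2,2\nu]$. For $q\in U$ define
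$$E(q)=\min_{p\in U^n}\sum_{i\in S}w_i\|q(i)x_i-p(i)\|^2 .$$
The minimizer is an orthogonal projection, so $E$ is a positive semidefinite quadratic form on $U$. Let $q^1,q^2,\dots$ be an orthonormal eigenbasis of $E$, with eigenvalues $E_j$ and minimizers $p^j$. Represent them by polynomials, and output the maps $p^j/q^j$. There are at most $m$ of them per block.

Define
$$h_i=w_i\sum_{j:E_j>0}\|q^j(i)x_i-p^j(i)\|^2/E_j,\qquad\text{so that}\quad\sum_{i\in S}h_i\le\dim U=\nu|S| .$$
We claim that
\begin{equation}\label{eq:test}
e_i^2\,w_i\,q(i)^2\le h_i\,E(q)\qquad\text{for all }q\in U,\ i\in S .
\end{equation}
If $q^j(i)\ne0$ for some $j$ with $E_j=0$, then $e_i=0$ and the claim holds. Otherwise the Cauchy--Schwarz inequality gives $q(i)^2\le E(q)\sum_{E_j>0}q^j(i)^2/E_j$. Moreover $e_i^2q^j(i)^2\le\|q^j(i)x_i-p^j(i)\|^2$ for every $j$. These two bounds give \eqref{eq:test}.

{\it A test function.} Let $d'=d-\lfloor\eta d/l\rfloor$, and let $L\subseteq U$ be the restriction of $f\calP_{d'}$ to $S$. Since $f$ vanishes at no $b_i$, Lemma~\ref{Lem:rank}(b) gives $\dim L\ge(1-\eta)\dim U$. Let $K$ be the reproducing kernel of $L$, and put $\ell_i'=w_iK(i,i)$. The same construction for $U$ gives $\ell_i$. Hence
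$$\ell_i'\le\ell_i\qquad\text{and}\qquad\sum_{i\in S}(\ell_i-\ell_i')=\dim U-\dim L\le\eta\nu|S| .$$

Fix $i$ and let $g=K(i,\cdot)\in L$. The real and imaginary parts of $\lambda g$ lie in $U$, and those of $\mu g$ lie in $U^n$. Put $\kappa_j=\|\lambda(b_j)x_j-\mu(b_j)\|$. As the $x_j$ are real,
$$E(\operatorname{Re}\lambda g)+E(\operatorname{Im}\lambda g)\le\sum_{j\in S}w_jK(i,j)^2\kappa_j^2 .$$
Apply \eqref{eq:test} to both parts, add, and multiply by $w_i$. This yields
\begin{equation}\label{eq:key}
e_i^2\,|\lambda(b_i)|^2\,(\ell_i')^2\le h_i\,a_i,\qquad\text{where }a_i=\sum_{j\in S}w_iw_jK(i,j)^2\kappa_j^2 .
\end{equation}
By the reproducing property, $\sum_{i\in S}a_i=\sum_{j\in S}\ell_j'\kappa_j^2\le2\nu\sum_{j\in S}\kappa_j^2$.

{\it Counting exceptions.} Within $S$, at most $4\eta|S|$ indices have $\ell_i'<\nu/4$, and at most $\eta|S|$ have $h_i>\nu/\eta$. Over all blocks, each with its own $\nu$, the numbers $a_i/\nu$ sum to at most $2N\kappa^2$. So at most $\eta N$ of them exceed $2\kappa^2/\eta$. For all remaining indices, \eqref{eq:key} gives $e_i^2|\lambda(b_i)|^2\le32\kappa^2/\eta^2$.
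\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:cover}]
Consider a component of dimension $j$ and degree $D'$, and points of $S$ on it with pairwise distances greater than $\rho$. The balls of radius $\rho/2$ around them are disjoint and lie in a ball of radius $R+\rho/2$. By (F3) there are at most $D'(1+2R/\rho)^{2j}$ such points. Take a maximal family on each component.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:peel}]
We work in rounds. Let $X_j$ consist of the $N_j$ points that remain in round $j$. The \emph{score} of a partial fit of $X_j$ is its $\lceil\beta N_j\rceil$-th smallest error. Run the weak fitter on $X_j$ independently $\lceil\alpha^{-1}\ln(N/\delta)\rceil$ times, and keep a partial fit of least score $s_j$. Report failure if there is none of finite score. Otherwise remove the $\lceil\beta N_j\rceil$ points of smallest error and keep their $\hat x_i$. There are at most $\min(N,1+\beta^{-1}\ln N)$ rounds.

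Let $t_j$ be the infimum of all $t$ such that some member of $\calC$ is within distance $t$ of at least $\eps N_j$ points of $X_j$. For every $t>t_j$, one run achieves a score of at most $\gamma t$ with probability at least $\alpha$. Letting $t$ decrease to $t_j$ shows that the same holds for $t=t_j$. So with probability at least $1-\delta$, we have $s_j\le\gamma t_j$ in all rounds.

Assume this, and let $\calX\in\calC$ and $t\ge0$ be arbitrary. If $s_j\le\gamma t$ for all $j$, then no error exceeds $\gamma t$. Otherwise let $j$ be the first round with $s_j>\gamma t$. All points with error greater than $\gamma t$ belong to $X_j$. Moreover $t<t_j$, so more than $(1-\eps)N_j$ points of $X_j$ have distance greater than $t$ from $\calX$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:weak}]
We write $N$ for the number of input points, since the bounds only improve for fewer points. Fix $t>0$ and $\calX$ such that $J_0=\{i:\dist(x_i,\calX)\le t\}$ has at least $\eps N$ elements. For $i\in J_0$, let $x_i^*$ be a real point of $\calX$ nearest to $x_i$.

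(a) By Theorem~\ref{Thm:sign}, at least $\eps N/2$ indices of $J_0$ each have error at most $t$ with probability at least $\frac14$. Apply \eqref{eq:rev} to the fraction of these indices for which this happens.

(b) {\it Step 1: the dimension and degree of the output.}
We claim that $g_a(y,\sigma)$ almost surely contains the monomial $\sigma^d$. Fix a subset of the data, and suppose that a nonzero polynomial of degree at most $d$ vanishes on its image in $\R^{r+1}$. Then so does one of degree exactly $d$, and its leading form is nonzero in almost every direction. The law of the projection $(\Gamma,u_a)$ is rotation invariant. So almost surely the space of vanishing polynomials is either zero or has an element containing $\sigma^d$. There are finitely many subsets, and $g_a$ is a non-degenerate Gaussian element of one of the nonzero spaces. This proves the claim.

Consequently $\calB$ has finite fibres over $\C^r$, and (F1) gives $\calB\in\calA(r,d^2)$. By (F1) again, each output set lies in $\calA(r,d^{r+2})$.

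{\it Step 2: the functions $\lambda$ and $\mu$.}
We may enlarge $\calX$, keeping $J_0$ and the $x_i^*$, so that it has pure dimension $r$ and degree exactly $D$. To do so, replace components of smaller dimension by closures of cylinders over them in generic real directions, which does not increase the degree by (F1). Then add real affine $r$-planes. Let $v_s(y)$ be the sheets from (F2), and put
$$R=8C_1t,\qquad J=\{i:\rho_i\le R/4\},\qquad u=u_1+\mathrm iu_2,\qquad\tau_i=\sigma_{i1}+\mathrm i\sigma_{i2}.$$
If $J$ is non-empty, it is one of the index sets tried in line~4. For $i\in J$ we have $|\tau_i-u\cdot x_i|<R/2$.

For the analysis only, draw $\zeta$ uniformly from the annulus $\{\zeta\in\C:R\le|\zeta|\le2R\}$, independently of everything else. For $b=(y,\sigma_1,\sigma_2)\in\R^{r+2}$ and $\tau=\sigma_1+\mathrm i\sigma_2$, define
$$\lambda(b)=\sum_{s=1}^D\frac1{\tau-u\cdot v_s(y)-\zeta},\qquad\mu(b)=\sum_{s=1}^D\frac{v_s(y)}{\tau-u\cdot v_s(y)-\zeta}.$$
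Let $F$ be the product of the $D$ denominators. By (F2), the functions $F$, $\lambda F$ and $\mu F$ are polynomials in $b$ of degree at most $D$. Hence $\lambda$ and $\mu$ have the real denominator $f=F\bar F$, and $f$ and all numerators have degree at most $2D$. Almost surely, $f(b_i)\ne0$ for all $i\in J$.

{\it Step 3: $\lambda$ is large at many points of $J_0$.}
For $i\in J_0$, let $v^i$ be a point of the fibre over $y_i$ nearest to $x_i$. Call $i$ \emph{good} if
$$|u_a\cdot(x_i-v^i)|\le2C_1t=R/4\qquad\text{for }a=1,2 .$$
By Proposition~\ref{Prop:slice} and Chebyshev's inequality, $i$ is good with probability at least $\frac12\cdot\frac12$.

By (F2), the expression $\prod_{s,s'}\big(\sigma-\frac12u_a\cdot(v_s(y)+v_{s'}(y))\big)$ is a nonzero real polynomial in $(y,\sigma)$ of degree $D^2$. It vanishes at the real points $(y_i,u_a\cdot\operatorname{Re}v^i)$. Condition on $\Gamma,u_1,u_2$, and apply Theorem~\ref{Thm:sign} to these points for $a=1,2$. Together there are at most $8(r+1)D^2N/d\le\eps N/8$ exceptional indices. The coordinate $y$ is constant on each segment. So every good index that is not exceptional belongs to $J$ with probability at least $\frac1{16}$. The expected number of good indices in $J$ is therefore at least $(\eps N/4-\eps N/8)/16=\eps N/2^7$.

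Now fix a good $i\in J$ and let only $\zeta$ vary. Then $|\tau_i-u\cdot v^i|<R$. The mean of $\zeta/(w-\zeta)$ over a circle around $0$ is $-1$ if $w$ is inside the circle and $0$ if $w$ is outside. So on almost every circle of the annulus, the mean of $\zeta\lambda(b_i)$ is a negative integer. It follows that $\E|\lambda(b_i)|\ge1/(2R)$. On the other hand, every $w\in\C$ satisfies
$$\E|w-\zeta|^{-3/2}\le\frac1{3\pi R^2}\int_{|z|\le2R}|z|^{-3/2}\,d^2z\le2R^{-3/2}.$$
Thus the $L^{3/2}$-norm of $\lambda(b_i)$ is at most $2^{2/3}D/R$. If $Q$ is the probability that $|\lambda(b_i)|\ge1/(4R)$, then H\"older's inequality gives $1/(4R)\le2^{2/3}(D/R)\,Q^{1/3}$. Hence $Q\ge1/(2^8D^3)$.

Put $\theta=\eps/(2^{16}D^3)$. By \eqref{eq:rev}, with probability at least $\theta$,
\begin{equation}\label{eq:large}
|\lambda(b_i)|\ge1/(4R)\qquad\text{for at least }\theta N\text{ indices }i\in J_0\cap J .
\end{equation}

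{\it Step 4: $\lambda x-\mu$ is small on average, outliers included.}
For $i\in J$, put
$$Y_{is}=\frac{\|x_i-v_s(y_i)\|}{|\tau_i-u\cdot v_s(y_i)-\zeta|},$$
and put $Y_{is}=0$ for $i\notin J$. Then $\|\lambda(b_i)x_i-\mu(b_i)\|^2\le D\sum_sY_{is}^2$ for $i\in J$.

Condition on $\Gamma$, and suppose $z=x_i-v_s(y_i)\ne0$. The variable $u\cdot z$ is a complex Gaussian with density at most $1/(2\pi\|z\|^2)$. If $i\in J$ and the denominator of $Y_{is}$ is less than $a$, then $|u\cdot z|\le a+3R$. Given all other random choices, the denominator is less than $a$ with probability at most $a^2/(3R^2)$ over $\zeta$. So the event that $i\in J$ and the denominator is less than $a$ has probability at most
$$\frac{(a+3R)^2}{2\|z\|^2}\cdot\min\Big(1,\frac{a^2}{3R^2}\Big)\;\le\;\frac{8a^2}{\|z\|^2}.$$
Therefore $\Pr[Y_{is}^2>w]\le8/w$ for all $w>0$, which is also true if $z=0$.

Let $w_0=32ND/\theta$. With probability at least $1-\theta/4$, no $Y_{is}^2$ exceeds $w_0$. Moreover $\E\min(Y_{is}^2,w_0)\le8(1+\ln(w_0/8))$. By Markov's inequality, with probability at least $1-\theta/2$,
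\begin{equation}\label{eq:small}
\sum_{i\in J}\|\lambda(b_i)x_i-\mu(b_i)\|^2\le N\kappa^2,\qquad\text{where }\kappa^2=\frac{32D^2}\theta\Big(1+\ln\frac{4ND}\theta\Big).
\end{equation}

{\it Step 5: a coarse fit.}
With probability at least $\theta/2$, both \eqref{eq:large} and \eqref{eq:small} hold. Put $\eta=\theta/12$. The choice of $d$ ensures $2D\le\eta d/(r+2)$, so Proposition~\ref{Prop:regress} applies. It shows that at least $\theta N/2$ indices of $J_0$ satisfy
$$e_i\le24R\kappa/\eta=C_2t,\qquad\text{where }C_2=192\,C_1\kappa/\eta=\Lambda^{O(1)}.$$
Since $d=\Lambda^{O(1)}$, the proposition returns $\Lambda^{O(r)}$ maps for the set $J$. So one of these maps $\varphi$ satisfies $\|x_i-\varphi(b_i)\|\le C_2t$ on a set $J_1\subseteq J_0$ with $|J_1|\ge\Lambda^{-O(r)}N$. This conclusion does not involve $\zeta$. It therefore holds with probability at least $\theta/2$ over the choices made in lines 1--4.

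{\it Step 6: the translation.}
Condition on this outcome. For $i\in J_1$, the real vectors $x_i^*-\varphi(b_i)$ have norm at most $(C_2+1)t$. They lie in the closure of the image of $\calX\times\overline{\varphi(\calB)}$ under subtraction, which belongs to $\calA(2r,Dd^{r+2})$ by (F1). By Lemma~\ref{Lem:cover}, they are covered by
$$Dd^{r+2}\big(1+2(C_2+1)/\eps\big)^{4r}=\Lambda^{O(r)}$$
balls of radius $\eps t$. Recall that $\|x_i-x_i^*\|\le t$. So there is a set $J_2\subseteq J_1$ with $|J_2|\ge\Lambda^{-O(r)}N$ whose residuals $x_i-\varphi(b_i)$ lie in one ball of radius $(1+\eps)t$. Their mean squared distance $s^2$ from their mean is thus at most $(1+\eps)^2t^2$.

With probability at least $\Lambda^{-O(rM)}$, all $M$ indices drawn for $\varphi$ in line~5 belong to $J_2$. Conditionally, they are independent and uniform in $J_2$. For a further independent uniform $i\in J_2$ we then have
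$$\E\|x_i-\varphi(b_i)-c\|^2=(1+1/M)\,s^2\le(1+1/M)(1+\eps)^2t^2 .$$
Put $\gamma_M=(1+1/M)^{1/2}(1+\eps)^{3/2}$. By Markov's inequality, the expected fraction of $J_2$ with error at most $\gamma_Mt$ is at least $\eps/(1+\eps)\ge\eps/2$. By \eqref{eq:rev}, this fraction is at least $\eps/4$ with probability at least $\eps/4$.

So the algorithm is a weak fitter with $\alpha=\Lambda^{-O(rM)}$, $\beta=\Lambda^{-O(r)}$ and $\gamma=\gamma_M$. For $M=\lceil1/\eps\rceil$ we have $\gamma_M\le(1+\eps)^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Thm:hyper} and~\ref{Thm:main}]
Combine Propositions~\ref{Prop:peel} and~\ref{Prop:weak}, with $\eps/3$ in place of $\eps$. Both $1/(1-\eps/3)$ and $(1+\eps/3)^2$ are at most $1+\eps$.

For Theorem~\ref{Thm:hyper}, the output is a union of $O(\eps^{-1}\log N)$ hypersurfaces of degree $d=O(nD/\eps)$. A nearest real point of $\calV(g)$ is found in time $d^{O(n)}$ by the optimization algorithms in~\cite[Ch.~14]{BPR}.

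For Theorem~\ref{Thm:main}, the output is a union of $\Lambda^{O(r)}$ sets in $\calA(r,d^{r+2})$. Each is given by $n+3$ polynomials of degree at most $d$ in $r+2$ variables, once $c$ is absorbed into $\varphi$. One run of Algorithm~\ref{Alg:lift} takes time $(Nn)^{O(1)}\Lambda^{O(r)}$. Taking $M=1$ instead, and decreasing $\eps$ by a constant factor, gives Remark~\ref{Rem:main}(d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:learn}]
Let $U_t$ be the set of all $x$ for which some piece $(\calB,p/q)$ of the output has a real point $b\in\calB$ with $q(b)\ne0$ and $\|q(b)x-p(b)\|^2\le t^2q(b)^2$. Every point of $U_t$ is within distance $t$ of $\hatX$, and $x_i\in U_t$ whenever $\|x_i-\hat x_i\|\le t$.

All possible sets $U_t$ are described by one formula with $r+2$ existential quantifiers, $\Lambda^{O(r)}$ polynomial conditions of degree $O(d)$, and $k=n\Lambda^{O(r)}$ real parameters. Quantifier elimination~\cite[Ch.~14]{BPR} turns it into a Boolean combination of $\exp((n\Lambda^r)^{O(1)})$ conditions of degree $d^{O(r)}$. By~\cite{GJ}, a family defined by $S$ conditions of degree $\Delta$ with $k$ parameters has VC dimension $O(k\log(2S\Delta))$. So our family has VC dimension $(n\Lambda^r)^{O(1)}$.

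Since $(\ln2N)^a\le(2a)^a\sqrt{2N}$ for $a\ge1$, this is at most $\big(n(rD/\eps)^r\big)^{O(1)}\sqrt N$. For large $C$, the Vapnik--Chervonenkis theorem then shows that, with probability at least $1-\delta$, the empirical measure $P_N$ is within $\eps$ of $P$ on all sets $U_t$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the same holds for the sets $\{\dist(\cdot,\calX)>t\}$. On these two events and that of Theorem~\ref{Thm:main},
\begin{align*}
P\{\dist(\cdot,\hatX)>(1+\eps)t\}
&\le P_N(\R^n\setminus U_{(1+\eps)t})+\eps\\
&\le(1+\eps)P_N\{\dist(\cdot,\calX)>t\}+\eps
\le P\{\dist(\cdot,\calX)>t\}+3\eps .\qedhere
\end{align*}
\end{proof}

\end{document}
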